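\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hil}{\mathbb{H}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\kfn}{\mathrm{k}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\hty}{\hat{\tilde{y}}}
\newcommand{\Py}{\mathbb{P}^{y}_{u_i^*}}
\newcommand{\sign}{\operatorname{sign}}

\title{On the Eigen-alignment Bound for KRR: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Liu, Fokoue, Lange and Krutz, which bounds the generalization error of kernel ridge regression (KRR) in terms of target alignments, eigenvalues and eigengaps. The proof consists of one expansion and two estimates. It needs neither the Davis--Kahan theorem nor Loukas's theorem, and its only outside ingredient is Weyl's inequality, which the original proof also uses. We obtain the bound with the same explicit multiplier. The argument also shows that the sign condition on the eigenvalues and both eigenvector-angle terms can be deleted.
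\end{abstract}

\section{Introduction}

This paper revisits the finite-sample generalization bound of \citet[Theorem~1]{liu2026}. That bound compares KRR on a given training set with KRR on an optimal sample of the same size. It charges each eigencomponent of the learning targets according to the size of its eigenvalue and the distance to the other eigenvalues.

The original proof writes each of the two predictions in its own eigenbasis and subtracts term by term. It must then control how far every eigenvector has moved, and this accounts for most of its length. We instead expand the targets in the reference eigenbasis for \emph{both} predictions. No difference of eigenvectors arises, and the two terms that remain can be estimated directly. The complete argument runs from equation~\eqref{eq:expand} to the proof of Theorem~\ref{thm:main}.

\subsection{Problem Setup}\label{sec:setup}

Let $\kfn$ be a positive semidefinite kernel with reproducing kernel Hilbert space $\hil$, and let $z>0$ be the ridge parameter. We are given training inputs $x_1,\dots,x_n$, learning targets $y\in\R^n$, and reference inputs $x_1^*,\dots,x_n^*$. \citet{liu2026} take the reference sample to be an optimal one; here it may be arbitrary. The two kernel matrices have orthonormal eigendecompositions
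\[
K_n=\sum_{i=1}^n d_iu_iu_i^\top,\qquad K_n^*=\sum_{i=1}^n d_i^*u_i^*u_i^{*\top},
\]
with eigenvalues in nonincreasing order. We write $\Delta K_n=K_n-K_n^*$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

For a test point $\tx_j$ with label $\ty_j=f(\tx_j)$, put $\kk=(\kfn(\tx_j,x_l))_{l=1}^n$ and $\kk^*=(\kfn(\tx_j,x_l^*))_{l=1}^n$. The actual and reference predictions are
\begin{equation}\label{eq:pred}
\hty_j=\kk^\top(K_n+zI_n)^{-1}y,\qquad \ty_j^*=\kk^{*\top}(K_n^*+zI_n)^{-1}y .
\end{equation}
Both use the same vector $y$, as in the error decomposition of \citet{liu2026}, where $\ty_j^*$ is written $\langle\tilde{\kk}^*_{\tx_j},f_n^*\rangle$. Section~\ref{sec:labels} shows that their theorem needs this convention. The generalization error is $\err_{ge}=\E(\ty_j-\hty_j)^2$. Table~\ref{tab:notation} defines the remaining quantities, all taken from their paper. In particular, $C_j$ is exactly the multiplier constructed in their proof.

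\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cll}
\toprule
Notation & Definition & Meaning\\
\midrule
$\Py$ & $u_i^{*\top}y$ & Alignment of the targets\\
$b_i$ & $u_i^\top\kk/(d_i+z)$ & Coordinate of $(K_n+zI_n)^{-1}\kk$\\
$C_j$ & $\max\{|b_1|,\dots,|b_n|,\|\kk\|,\|\kk^*\|\}$ & Multiplier at $\tx_j$\\
$\delta_i$ & $\min_{k\ne i}|d_k-d_i^*|$ & Gap between the two spectra\\
$\Theta_i$ & $\sqrt{\max\{0,\,1-\|\Delta K_n\|^2/\delta_i^2\}}$, or $0$ if $\delta_i=0$ & Angle parameter in $[0,1]$\\
\bottomrule
\end{tabular}
\caption{Quantities appearing in the bound.}
\label{tab:notation}
\end{table}

\section{Main Results}

\subsection{Summary of Results and Contributions}

The theorem of \citet{liu2026} assumes the sign condition
\begin{equation}\label{eq:sign}
2\sign(d_i^*-d_k^*)\,d_i>\sign(d_i^*-d_k^*)\,(d_i^*+d_k^*)\qquad(i\neq k),
\end{equation}
which forces $d_i^*\ne d_k^*$. It concludes that
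\begin{equation}\label{eq:goal}
\err_{ge}\le\E\bigl(\mathfrak S_j+|\ty_j^*-\ty_j|\bigr)^2,
\end{equation}
where
\[
\mathfrak S_j=C_j\sum_{i=1}^n|\Py|\left(\sum_{k\ne i}\frac{2\|\Delta K_n\|}{|d_i^*-d_k^*|}+(1-\Theta_i)+\frac{\|\Delta K_n\|+2+\sqrt{2-2\Theta_i}}{d_i^*+z}\right).
\]
We prove \eqref{eq:goal} without \eqref{eq:sign}, and with $\mathfrak S_j$ replaced by
\[
\mathfrak T_j=C_j\sum_{i=1}^n|\Py|\left(\sum_{k\ne i}\frac{2\|\Delta K_n\|}{|d_i^*-d_k^*|}+\frac{\|\Delta K_n\|+2}{d_i^*+z}\right).
\]
Indices $i$ with $\Py=0$ are omitted from the outer sums. Since $0\le\Theta_i\le1$, we have $\mathfrak T_j\le\mathfrak S_j$.

\subsubsection{Comparison to Previous Work}

The only earlier proof of \eqref{eq:goal} that we know is the original one. Ours is simpler in three respects.
\begin{enumerate}
\item The original needs a lower bound on $|u_i^\top u_i^*|$ and obtains it from the Davis--Kahan theorem. We need only $|u_i^\top u_i^*|\le1$.
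\item The original imports a bound on $|u_k^\top u_i^*|$, $k\neq i$, from \citet{loukas2017}, and with it the condition \eqref{eq:sign}. We derive what we need in two lines, without that condition.
\item The original estimates a difference of quotients, expands $u_i-u_i^*$, compares the coordinates of $\kk$ and $\kk^*$ in different bases, and reorders a double sum. All four steps disappear, because our expansion already has the shape of the final bound.
\end{enumerate}

\subsection{Eigen-characterization of the Prediction Difference}

Substituting $y=\sum_i\Py\,u_i^*$ and $(K_n+zI_n)^{-1}\kk=\sum_kb_ku_k$ into \eqref{eq:pred} gives
\begin{equation}\label{eq:expand}
\hty_j-\ty_j^*=\sum_{i=1}^n\Py\Biggl(\,\underbrace{\sum_{k\ne i}b_k\,u_k^\top u_i^*}_{\text{Term 1}}\;+\;\underbrace{b_i\,u_i^\top u_i^*-\frac{u_i^{*\top}\kk^*}{d_i^*+z}}_{\text{Term 2}}\,\Biggr).
\end{equation}

\subsection{Generalization Bounds}

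We estimate the two terms for a fixed $i$, using one textbook fact.

\begin{lemma}[Weyl's inequality]\label{lem:weyl}
If $A$ and $B$ are real symmetric $n\times n$ matrices, then for every $k$ their $k$th largest eigenvalues differ by at most $\|A-B\|$ \citep[Corollary~III.2.6]{bhatia1997}.
\end{lemma}

\subsubsection*{The upper bound of Term 1}

The two eigenvector equations give
\begin{equation}\label{eq:identity}
u_k^\top\Delta K_n\,u_i^*=(d_k-d_i^*)\,u_k^\top u_i^* .
\end{equation}
Hence, by Lemma~\ref{lem:weyl},
\begin{equation}\label{eq:overlap}
|d_i^*-d_k^*|\,|u_k^\top u_i^*|=\bigl|(d_k-d_k^*)\,u_k^\top u_i^*-u_k^\top\Delta K_n\,u_i^*\bigr|\le2\|\Delta K_n\| .
\end{equation}
Since $|b_k|\le C_j$, it follows that, whenever $d_i^*$ is a simple eigenvalue,
\begin{equation}\label{eq:t1}
|\text{Term 1}|\le C_j\sum_{k\ne i}\frac{2\|\Delta K_n\|}{|d_i^*-d_k^*|}.
\end{equation}

\subsubsection*{The upper bound of Term 2}

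The definition of $b_i$ gives $(d_i^*+z)b_i=u_i^\top\kk+(d_i^*-d_i)b_i$. Hence, by Lemma~\ref{lem:weyl},
\begin{equation}\label{eq:t2}
|\text{Term 2}|\le|b_i|+\frac{\|\kk^*\|}{d_i^*+z}\le\frac{\|\kk\|+\|\Delta K_n\|\,|b_i|+\|\kk^*\|}{d_i^*+z}\le C_j\,\frac{\|\Delta K_n\|+2}{d_i^*+z}.
\end{equation}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, suppose that $d_i^*$ is a simple eigenvalue of $K_n^*$ whenever $\Py\ne0$, so that $\mathfrak T_j$ and $\mathfrak S_j$ are defined. Then $|\hty_j-\ty_j^*|\le\mathfrak T_j$ at every test point, and
\[
\err_{ge}\le\E\bigl(\mathfrak T_j+|\ty_j^*-\ty_j|\bigr)^2\le\E\bigl(\mathfrak S_j+|\ty_j^*-\ty_j|\bigr)^2 .
\]
In particular, \eqref{eq:sign} implies \eqref{eq:goal}.
\end{theorem}

\begin{proof}
Inserting \eqref{eq:t1} and \eqref{eq:t2} into \eqref{eq:expand} gives $|\hty_j-\ty_j^*|\le\mathfrak T_j$. Thus $|\hty_j-\ty_j|\le\mathfrak T_j+|\ty_j^*-\ty_j|$. Square, take expectations, and use $\mathfrak T_j\le\mathfrak S_j$.
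\end{proof}

\begin{remark}
If \eqref{eq:sign} holds for all pairs, even Weyl's inequality is unnecessary. The condition for the pair $(k,i)$ puts $d_k$ and $d_i^*$ on opposite sides of $(d_i^*+d_k^*)/2$. So $|d_i^*-d_k^*|\le2|d_k-d_i^*|$, and \eqref{eq:identity} gives \eqref{eq:overlap}. Taking $k=i$ in \eqref{eq:identity} gives
\[
\bigl|(d_i^*+z)\,b_i\,u_i^\top u_i^*\bigr|=\bigl|(u_i^\top\kk)(u_i^\top u_i^*)-b_i\,u_i^\top\Delta K_n\,u_i^*\bigr|\le C_j(1+\|\Delta K_n\|),
\]
which yields the final bound in \eqref{eq:t2}. The original theorem therefore requires no perturbation theorem at all.
\end{remark}

\subsection{A Multiplier Independent of the Training Set}

The formal statement in \citet{liu2026} leaves the multiplier unspecified. Their summary describes it as independent of the training data, whereas the $C_j$ in their proof depends on those data. The next proposition covers the version in the summary as well. Write $\kappa_j=\kfn(\tx_j,\tx_j)^{1/2}$.

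\begin{proposition}\label{prop:const}
(a) If $\kfn(x,x)\le\kappa^2$ for all $x$, then $C_j\le\kappa_j\max\{1/(2\sqrt z),\,\kappa\sqrt n\}$, a bound that depends on neither sample.

(b) For every kernel, Theorem~\ref{thm:main} remains true with $C_j$ replaced by $C_j'=\kappa_j(d_1^*+z)/(2\sqrt z)$, which depends only on $\tx_j$, $z$ and the reference sample.
\end{proposition}

\begin{proof}
Let $w=(K_n+zI_n)^{-1}\kk$. By the reproducing property,
\[
0\le\Bigl\|\sum_{l=1}^n w_l\,\kfn(x_l,\cdot)-\tfrac12\kfn(\tx_j,\cdot)\Bigr\|_{\hil}^2=w^\top K_nw-w^\top\kk+\frac{\kappa_j^2}4=\frac{\kappa_j^2}4-z\|w\|^2 .
\]
So $|b_i|\le\|w\|\le\kappa_j/(2\sqrt z)$. In case (a), Cauchy--Schwarz bounds each entry of $\kk$ and $\kk^*$ by $\kappa_j\kappa$ in absolute value, and the claim follows. For (b), the same bound holds for $w^*=(K_n^*+zI_n)^{-1}\kk^*$, so
\[
|\hty_j-\ty_j^*|=|(w-w^*)^\top y|\le\frac{\kappa_j}{\sqrt z}\sum_{i=1}^n|\Py|\le C_j'\sum_{i=1}^n|\Py|\,\frac{2}{d_i^*+z}.
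\]
The right-hand side is at most $\mathfrak T_j$ formed with $C_j'$, and we conclude as in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Part (b) uses no information about $\Delta K_n$. With a freely chosen multiplier, then, \eqref{eq:goal} reduces to a norm estimate. This is why Theorem~\ref{thm:main} keeps the explicit $C_j$.
\end{remark}

\section{Related Work}

The bound, the comparison with an optimal sample, and the quantities $b_i$ and $C_j$ are due to \citet{liu2026}. Their work belongs to the study of kernel--target alignment begun by \citet{cristianini2001}.

The identity \eqref{eq:identity} is classical. It underlies the work of \citet{davis1970} and is equivalent to Lemma~3.1 of \citet{loukas2017}. Loukas's Theorem~3.2 gives \eqref{eq:overlap} under the sign condition, with $\|\Delta K_nu_i^*\|$ in place of $\|\Delta K_n\|$, and he remarks that the condition could be removed at some cost. Using Weyl's inequality to pass to gaps of the reference matrix alone, at the price of a factor $2$, is the device of \citet{yu2015}. The estimate $\|w\|\le\kappa_j/(2\sqrt z)$ is the standard stability bound for Tikhonov regularization. We claim none of these ingredients as new. Our contribution is the observation that, once the difference is written as in \eqref{eq:expand}, nothing more is needed.

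\citet{cortes2010} bound the effect of a kernel perturbation on KRR by means of the resolvent identity. In our notation that approach gives
\[
\hty_j-\ty_j^*=(\kk-\kk^*-\Delta K_nw)^\top(K_n^*+zI_n)^{-1}y,
\]
and so
\begin{equation}\label{eq:resolvent}
|\hty_j-\ty_j^*|\le\sum_{i=1}^n|\Py|\,\frac{\|\kk-\kk^*\|+\|\Delta K_n\|\,\|w\|}{d_i^*+z}.
\end{equation}
This bound has no eigengaps. However, it involves $\|w\|=(\sum_kb_k^2)^{1/2}$, whereas $C_j$ involves $\max_k|b_k|$. Passing from one to the other can cost a factor of order $\sqrt n$, as the first example below shows.

\section{Examples}

\subsection{The Eigengap Sum}

Let $n\ge2$, $z=1/(2\sqrt n)$ and $v=(0,1,\dots,1)^\top$. Take $K_n=\operatorname{diag}(1,d_2,\dots,d_n)$ with $z\ge d_2>\dots>d_n>0$. Let $K_n^*$ have the same eigenvalues, so that \eqref{eq:sign} holds, and top eigenvector $u_1^*=v/\sqrt{n-1}$. Put $y=u_1^*$, $\kk=(K_n+zI_n)v$ and $\kk^*=0$. The linear kernel on $\R^n\times\R^n$ realizes these data through
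\[
x_l=(K_n^{1/2}e_l,\,0),\qquad x_l^*=(0,\,(K_n^*)^{1/2}e_l),\qquad\tx_j=(K_n^{-1/2}\kk,\,0),
\]
where $e_l$ is the $l$th standard basis vector.

Here $w=v$ and $\|\kk\|\le2z\sqrt{n-1}<1$, so $C_j=1$. Also $\|\Delta K_n\|\le1$, because both matrices lie between $0$ and $I_n$. With the eigengap sum deleted, $\mathfrak T_j$ would be at most $3$. Yet $\hty_j-\ty_j^*=v^\top y=\sqrt{n-1}$. For general reference samples and the multiplier $C_j$, the eigengap sum therefore cannot be dropped from the pointwise bound in Theorem~\ref{thm:main}.

\subsection{The Shared Learning Targets}\label{sec:labels}

One might read the verbal description of $f_n^*$ in \citet{liu2026} as a fit to the reference sample's own labels $y^*=(f(x_l^*))_{l=1}^n$, although their calculation uses $y$. Under that reading \eqref{eq:goal} is false.

Take $n=2$, the linear kernel, the uniform distribution on $\{e_1,e_2\}\subset\R^2$, and $f(x)=e_1^\top x$. A correctly labeled sample containing $m$ copies of $e_1$ yields the predictor $\frac{m}{m+z}f$, whose error is $\frac12\bigl(\frac{z}{m+z}\bigr)^2$. The optimal sample is therefore $(e_1,e_1)$. For the training sample $(e_2,e_2)$ we have $K_n=K_n^*$, with eigenvalues $2$ and $0$, so \eqref{eq:sign} holds. We also have $y=0$, so $\mathfrak S_j=0$ for any multiplier. Then \eqref{eq:goal} would assert $\frac12\le\frac12\bigl(\frac{z}{2+z}\bigr)^2$, which is false.

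The repair is immediate. Replacing $y$ by $y^*$ changes $\ty_j^*$ by at most $C_j\sum_i|u_i^{*\top}(y-y^*)|/(d_i^*+z)$. Theorem~\ref{thm:main} thus holds for the refitted reference predictor once this quantity is added to $\mathfrak T_j$ and $\mathfrak S_j$.

\section{Discussion: Limitations and Comparison}

Theorem~\ref{thm:main} inherits two limitations of the original result. First, it does not estimate $\|\Delta K_n\|$ or the reference error $|\ty_j^*-\ty_j|$. Second, the summand $2/(d_i^*+z)$ survives even when the two samples coincide. For nearly identical samples \eqref{eq:resolvent} is more informative, since it vanishes when they coincide.

On the other hand, the proof uses neither the optimality of the reference sample nor the assumptions that $f\in\hil$ and that the labels are noiseless. The estimate is pointwise, so the expectation may be taken over the test point alone or over the training set as well.

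\section{Conclusion}

The eigen-alignment bound of \citet{liu2026} follows from expanding the learning targets in a single eigenbasis. The off-diagonal part of that expansion gives the eigengap sum, and the diagonal part gives the inverse-eigenvalue term. The angle terms and the sign condition came from the original method of proof and are not needed.

\end{document}
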